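\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\one}{\mathbf{1}}

\title{\textsc{Sharp Gaussian Approximations for Suprema of Empirical Processes via Chaining}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the distance between the law of the supremum of an empirical process and the law of its Gaussian counterpart, for infinite function classes and without lower bounds on the variances. Giessing (2023) stated a bound of order $n^{-1/6}$ that involves only the envelope and the mean and variance of the Gaussian supremum. We show that this inequality is false and determine what has to replace it. Under $q\in[2,4]$ moments, the Wasserstein error is at most $n^{1/q-1/2}$ times a chaining functional, which is controlled by the bracketing integral $\int(\log N_{[\,]})^{1-1/q}$. Corresponding bounds hold for the distribution functions. A matching lower bound identifies the worst-case Wasserstein error, up to absolute constants, for every sample size and every profile of bracketing entropy. For polynomial entropy the resulting rates are faster, by a power of $n$, than those obtained by applying the optimal finite-dimensional inequalities to a net. The proof smooths the supremum at all scales simultaneously.
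\end{abstract}

\section{Introduction}

\subsection{Gaussian approximation over large function classes}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $P$, and let $\F$ be a class of functions with envelope $F$. Both $P$ and $\F$ may depend on $n$. Write $\Gn f=n^{-1/2}\sum_i(f(\xi_i)-Pf)$, let $G_P$ be the centered Gaussian process with the same covariance, and put $\|z\|_\F=\sup_{f\in\F}|z(f)|$. We study the pointwise, Kolmogorov and Wasserstein errors
\[
\varrho_n(s)=\big|\PP\{\|\Gn\|_\F\le s\}-\PP\{\|G_P\|_\F\le s\}\big|,\qquad
\varrho_n=\sup_s\varrho_n(s),\qquad
\mathcal W_n=\int_0^\infty\varrho_n(s)\,ds .
\]
The last quantity is the smallest mean absolute difference that a coupling of the two suprema can achieve.

Theorem~6 and Corollary~7 of \citet{G23a} assert that, under mild continuity conditions which every finite class satisfies, and for all $M\ge0$,
\begin{equation}\label{eq:source}
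\varrho_n\lesssim
\frac{\|F\|_{P,3}}{n^{1/6}\sqrt{\Var\|G_P\|_\F}}
+\frac{\|F\one\{F>M\}\|_{P,3}^3}{\|F\|_{P,3}^3}
+\frac{\E\|G_P\|_\F+M}{\sqrt{n\Var\|G_P\|_\F}} .
\end{equation}
This would remove two limitations of the results of \citet{CCK14a}.
\begin{itemize}
\item \emph{Discretization.} The standard argument replaces $\F$ by a finite net. The finite-dimensional step then multiplies the size of the largest functions by the entropy of the finest scale. If the entropy grows polynomially, this costs a power of $n$.
\item \emph{Lower bounds on variances.} The usual Kolmogorov bounds require $\inf_f\Var\,G_P(f)>0$.
\end{itemize}
Inequality \eqref{eq:source} is, however, false (Proposition~\ref{prop:false}). Meanwhile, the finite-dimensional problem with unit variances has been solved by \citet{CCKK26} and \citet{HC26}, but their inequalities leave the cost of discretization in place. This raises the question of when the rate $n^{-1/6}$, or a faster one, is actually attained by an infinite class.

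\subsection{Contributions and overview of the results}

Our main result is Theorem~\ref{thm:main}. It implies that, for every $q\in[2,4]$,
\begin{equation}\label{eq:headline}
\mathcal W_n\lesssim n^{1/q-1/2}\Big(\|F\|_{P,q}+\int_0^{2\|F\|_{P,q}}\big(\log N_{[\,]}(\varepsilon,\F,L_q(P))\big)^{1-1/q}\,d\varepsilon\Big),
\end{equation}
where $N_{[\,]}$ is the bracketing number. There is no logarithmic factor and no condition on the covariance. For $q=2$ the integral is the one in the central limit theorem of \citet{O87}. For $q=3$ the rate is the one claimed in \eqref{eq:source}, and for $q=4$ it is $n^{-1/4}$. Corollary~\ref{cor:Lq} gives bounds on $\varrho_n(s)$, including a valid version of \eqref{eq:source} at thresholds above the median. Theorem~\ref{thm:minimax} shows that our Wasserstein bound is attained for every entropy profile.

Section~\ref{sec:vec} treats maxima of sums of independent random vectors, which need not be identically distributed. Section~\ref{sec:ep} passes to empirical processes, and Section~\ref{sec:app} gives two applications. All proofs are in the appendices. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

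\section{Results for maxima of sums of independent random vectors}\label{sec:vec}

\subsection{Two basic results}

The first result shows that the quantities in \eqref{eq:source} do not control the error at all.

\begin{proposition}[A counterexample]\label{prop:false}
For every sufficiently large $n$ there are a law $P$ and a finite class $\F$ of centered functions with unit variances and envelope $F=\sqrt2$ such that
\[
\E\|G_P\|_\F\le2,\qquad \Var\|G_P\|_\F\ge1/3,\qquad \varrho_n\ge1/3 .
\]
\end{proposition}

For these classes the right side of \eqref{eq:source}, with $M=2$, is $O(n^{-1/6})$. A valid bound must therefore measure the fine structure of the index set. We do this as follows.

Let $T$ be a finite set and let $X_1,\dots,X_n$ be independent, centered, square integrable random vectors in $\R^T$. Put $S=\sum_iX_i$, and let $Z$ be centered Gaussian with the covariance of $S$. For a fixed $b\in\R^T$ let $M(x)=\max_t(x_t+b_t)$.

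As in \citet{T21}, a sequence $(\A_l)_{l\ge0}$ of successively finer partitions of $T$ is \emph{admissible} if $\A_0=\{T\}$ and $|\A_l|\le2^{2^l}$. We regard the cells as the nodes of a tree, so that a set occurring at two levels counts as two nodes. The cell of $\A_l$ containing $t$ is $A_l(t)$. Define the seminorms
\[
\Delta_A(x)=2\|x\|_\infty\quad\text{at the root},\qquad
\Delta_A(x)=\sup_{t,t'\in A}|x_t-x_{t'}|\quad\text{at all other nodes}.
\]
For $m\in\{3,4\}$ let $\chi_m(a)=\min(a^2,a^m)$. For $A\in\A_l$ set
\begin{equation}\label{eq:Gamma}
\tau^{(m)}(A)=\inf\Big\{\tau>0:\sum_{i=1}^n\E\,\chi_m\Big(\frac{\Delta_A(X_i)}{\tau}\Big)\le2^l\Big\},
\qquad
\Gamma_m=\inf_{(\A_l)}\ \sup_{t}\ \sum_{l\ge0}2^l\,\tau^{(m)}(A_l(t)).
\end{equation}
Let $\tau_*^{(m)}$ be the value of $\tau^{(m)}$ at the root. Then $\tau_*^{(m)}\le\Gamma_m$ and $\Gamma_4\le\Gamma_3$. One may think of $\Gamma_m$ as a Lindeberg ratio computed at every scale. Finally, the concentration of the Gaussian maximum near a threshold $s$ is measured by
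\[
Q_s(\lambda)=\sup_{r\ge1}\ r^{-1}\,\PP\{|M(Z)-s|\le r\lambda\}.
\]
This is nondecreasing in $\lambda$, and $Q_s(r\lambda)\le rQ_s(\lambda)$ for $r\ge1$.

\begin{proposition}[Gaussian approximation]\label{prop:main}
For all $s\in\R$ and $u\ge1$, the difference $D(s)=|\PP\{M(S)\le s\}-\PP\{M(Z)\le s\}|$ satisfies
\[
\int_\R D(s)\,ds\lesssim\Gamma_4,\qquad
D(s)\lesssim Q_s\big(\Gamma_4+u\tau_*^{(4)}\big)+e^{-u},\qquad
D(s)\lesssim Q_s(\Gamma_3).
\]
\end{proposition}

The constants do not depend on $|T|$, the drift $b$ or the covariance. Only second moments are assumed.

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{On the failure of \eqref{eq:source}.} Lemma~B.2 of \citet{G23a} treats the second derivatives of $x\mapsto\|x\|_\infty$ as zero. They have a singular part on the set where two coordinates tie, and this part survives Gaussian convolution. Our counterexample uses the common-signal model that also appears in \citet[Example~1.2]{HC26}. The lower bounds of \citet[Theorem~4]{CCKK26} already show that a dependence on the dimension remains when $\E\|Z\|_\infty$ is bounded.

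\item \emph{On optimal finite-dimensional bounds.} The theory begun by \citet{CCK13} reached the rate $n^{-1/4}$ for arbitrary correlations in \citet{CCKK22}. Up to logarithms, \citet{GZ26} obtained $n^{-1/3}$, and \citet{LM26} and \citet{CCKK26} obtained $n^{-1/2}$. For unit variances and $q>2$, \citet[Corollary~1.3]{HC26} bound the error over rectangles by
\begin{equation}\label{eq:HC}
C\,\E\|Z\|_\infty\Big(\sum_i\E\|X_i\|_\infty^q\Big)^{1/q}(\log e|T|)^{1-1/q}.
\end{equation}
For $q\le4$, the product of the last two factors bounds $\Gamma_4$ up to a constant: use the tree that passes from $T$ to singletons in one step. Proposition~\ref{prop:main} allows any tree, and $\Gamma_4$ can stay bounded as $|T|\to\infty$. For $q>4$ and moderate $|T|$, \eqref{eq:HC} is the stronger bound.

\item \emph{On the method.} Our smoothing function is the nested logit formula of \citet{M78}. Hierarchical ex\-po\-nen\-tial weights were combined with chaining in online learning by \citet{GG15}. The adaptive truncation is a variant of that of \citet{B85} and \citet{O87}. Exchangeable pairs are used to trade third moments for a sample covariance and fourth moments in \citet{FK21}, and logistic smoothing is used in \citet{CCKK26}. What we add are estimates for this combination that are uniform in the depth of the tree (Lemmas~\ref{lem:der}--\ref{lem:cov}). They charge each scale only for its own entropy.
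\end{itemize}

\section{Results for suprema of empirical processes}\label{sec:ep}

\subsection{Notation and definitions}

To avoid measurability questions we take $\F$ countable, with envelope $F\in L_2(P)$. We define $\Gamma_m$ and $\tau_*^{(m)}$ by \eqref{eq:Gamma} with $T=\F$ and $X_i(f)=n^{-1/2}(f(\xi_i)-Pf)$. We define $Q_s$ with $\|G_P\|_\F$ in place of $M(Z)$. The local envelope of a node is $F_A=\sup_{f,g\in A}|f-g|$, except that $F_A=2F$ at the root. Put
\[
\gamma_q^{[\,]}(\F)=\inf_{(\A_l)}\ \sup_{f\in\F}\ \sum_{l\ge0}2^{l(1-1/q)}\|F_{A_l(f)}\|_{P,q}.
\]
Up to a constant, this is at most the expression in parentheses in \eqref{eq:headline}; see Appendix~\ref{app:ep}. We write $\med$ for a median of $\|G_P\|_\F$.

\subsection{Gaussian approximation inequalities}

\begin{theorem}[Gaussian approximation]\label{thm:main}
If $\Gamma_4<\infty$, then $\E\|G_P\|_\F<\infty$ and, for all $s\ge0$ and $u\ge1$,
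\[
\mathcal W_n\lesssim\Gamma_4,\qquad
\varrho_n(s)\lesssim Q_s\big(\Gamma_4+u\tau_*^{(4)}\big)+e^{-u},\qquad
\varrho_n(s)\lesssim Q_s(\Gamma_3).
\]
\end{theorem}

Moment conditions make these bounds explicit.

\begin{corollary}\label{cor:Lq}
Let $2\le q\le4$ and $\kappa=n^{1/q-1/2}\gamma_q^{[\,]}(\F)<\infty$. If $q\le3$, put $\kappa'=\kappa$ and $\eta=0$. If $q>3$, put $\kappa'=\kappa+n^{1/q-1/2}\|F\|_{P,q}\log(en)$ and $\eta=1/n$. Then:
\begin{itemize}
\item[(i)] $\mathcal W_n\lesssim\kappa$.
\item[(ii)] $\varrho_n(s)\lesssim\kappa'/(s-\med)+\eta$ for every $s>\med$.
\item[(iii)] $\varrho_n\lesssim\kappa'\,\E\|G_P\|_\F+\eta$ if every $f\in\F$ has variance one.
\end{itemize}
\end{corollary}

\begin{remark}[The strong variance]\label{rem:strong}
Let $v^2=\Var\|G_P\|_\F>0$. Part (ii) with $q=3$ gives
\[
\sup_{s\ge\med+v}\varrho_n(s)\lesssim\frac{\gamma_3^{[\,]}(\F)}{n^{1/6}\sqrt{\Var\|G_P\|_\F}},
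\]
with no condition on the individual variances. This is the leading term of \eqref{eq:source}, with $\gamma_3^{[\,]}(\F)$ in place of $\|F\|_{P,3}$. We restrict $s$ because the uniform anti-concentration bound $Q_s(\lambda)\lesssim\lambda/v$ of \citet{G23b} also fails; see Appendix~\ref{app:ex}. For density bounds that allow small variances, see \citet{V26}.
\end{remark}

\subsection{Optimality}

Let $\boldsymbol\varepsilon=(\varepsilon_l)_{l\ge0}$ be a nonincreasing sequence of nonnegative numbers, and let $2\le q\le\infty$. Let $\mathcal C_q(\boldsymbol\varepsilon)$ consist of all pairs $(\F,P)$ such that $\|F\|_{P,q}\le\varepsilon_0$ and, for each $l\ge1$, $\F$ is covered by $2^{2^l}$ brackets of $L_q(P)$-size at most $\varepsilon_l$. Put
\[
\Sigma_{n,q}(\boldsymbol\varepsilon)=\sum_{l\ge0}c_l\varepsilon_l,\qquad
c_l=2^{l/2}\min\{1,2^l/n\}^{1/2-1/q}.
\]

\begin{theorem}[Exact worst-case error]\label{thm:minimax}
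Suppose that $\sum_l2^{l/2}\varepsilon_l<\infty$. For all $n\ge1$ and $2\le q\le4$,
\[
\sup_{(\F,P)\in\mathcal C_q(\boldsymbol\varepsilon)}\mathcal W_n\ \asymp\ \Sigma_{n,q}(\boldsymbol\varepsilon).
\]
Moreover, $\Gamma_m\lesssim\Sigma_{n,q}(\boldsymbol\varepsilon)$ on $\mathcal C_q(\boldsymbol\varepsilon)$ whenever $q\le m$. The lower bound holds for all $q\in[2,\infty]$, and already for $\E\|G_P\|_\F-\E\|\Gn\|_\F$.
\end{theorem}

Take $\varepsilon_l=2^{-l/\alpha}$ with $0<\alpha<2$. This corresponds to bracketing entropy of order $\varepsilon^{-\alpha}$. For $q\le4$ the worst-case error then has exact order
\begin{equation}\label{eq:rates}
\begin{cases}
n^{1/q-1/2}, & \alpha<q/(q-1),\\
n^{1/q-1/2}\log(en), & \alpha=q/(q-1),\\
n^{1/2-1/\alpha}, & \alpha>q/(q-1),
\end{cases}
\end{equation}
with constants depending on $\alpha$ and $q$. Since $\mathcal C_q\subset\mathcal C_4$ for $q>4$, the rate $n^{1/2-1/\alpha}$ is also exact for all $q\in(4,\infty]$ when $\alpha>4/3$.

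\begin{remark}[Sharpness in Kolmogorov distance]\label{rem:kol}
Let $q\le3$, $\varepsilon_0=1$ and $\Sigma_{n,q}(\boldsymbol\varepsilon)\le c$. Then there is a pair in $\mathcal C_q(C\boldsymbol\varepsilon)$ for which $\|G_P\|_\F$ has a density bounded by one and $\varrho_n\asymp\Sigma_{n,q}(\boldsymbol\varepsilon)$.
\end{remark}

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{Bounds based on a net.} \citet{NP91} obtained early rates for suprema of empirical processes. The general bound of \citet{CCK14a} combines a finite-dimensional inequality with a single discretization. Suppose that the entropy is $\varepsilon^{-\alpha}$, and put $\theta=1/2-1/q$. A net of radius $\varepsilon$ costs $\varepsilon^{1-\alpha/2}$, and even the optimal inequality \eqref{eq:HC} then costs $n^{-\theta}\varepsilon^{-\alpha(1-1/q)}$. The best balance is $n^{-\theta(1-\alpha/2)/(1+\alpha\theta)}$. The rates \eqref{eq:rates} are faster by a power of $n$ for every $q\in(2,4]$ and $\alpha\in(0,2)$. For $q=\infty$ our upper bound is faster whenever $\alpha>2/3$. For example:
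\[
\begin{array}{cc|cc}
q&\alpha&\text{net and \eqref{eq:HC}}&\text{exact order}\\ \hline
3&1&n^{-1/14}&n^{-1/6}\\
4&1&n^{-1/10}&n^{-1/4}\\
\infty&3/2&n^{-1/14}&n^{-1/6}
\end{array}
\]

\item \emph{Bracketing central limit theorems.} \citet{O87} and \citet{AGOZ88} prove weak convergence under bracketing and majorizing measure conditions. The associated maximal inequalities lose a constant factor. Theorem~\ref{thm:main} is a Berry--Esseen counterpart for suprema, in which the Gaussian term is kept exactly and chaining enters only the error.
\end{itemize}

\section{Applications}\label{sec:app}

\subsection{The operator norm of a sample covariance}

Let $\xi$ be a centered random element of a separable Hilbert space with orthonormal basis $(e_j)$. Let $\Sigma=\E\,\xi\otimes\xi$ and $\widehat\Sigma_n=n^{-1}\sum_i\xi_i\otimes\xi_i$. Then $\sqrt n\|\widehat\Sigma_n-\Sigma\|_{op}=\|\Gn\|_\F$, where $\F$ consists of the functions $\langle v,\cdot\rangle^2$ with $v$ in a countable dense subset of the unit ball.

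\begin{proposition}\label{prop:cov}
Suppose that $(\E\langle\xi,e_j\rangle^8)^{1/8}\le Kj^{-\beta}$ for all $j$, where $\beta>1$ and $\beta\ne5/4$. Put $r_n=n^{-\min\{1/4,\,\beta-1\}}$. With constants depending only on $K$ and $\beta$,
\[
\mathcal W_n\lesssim r_n,\qquad
\varrho_n(s)\lesssim\frac{r_n\log(en)}{s-\med}+\frac1n\quad(s>\med).
\]
\end{proposition}

The dimension may be infinite, and no lower bound on eigenvalues or eigenvalue gaps is needed. \citet{L22} treats the bootstrap for this statistic under eigenvalue decay and stronger tail conditions.

\subsection{Sub-Gaussian classes}

For sub-Gaussian increments, the error can be bounded through the Gaussian modulus of continuity alone, as \citet{G23a} intended. No assumption on brackets is required.

\begin{proposition}\label{prop:subg}
Let $\F\ni0$ consist of centered functions with $\|f\|_{P,2}\le1$. Suppose that $\|f-g\|_{P,p}\le K\sqrt p\,\|f-g\|_{P,2}$ for all $f,g\in\F$ and $p\ge2$. Suppose also that, for some $a\in(0,1)$ and all $\delta>0$,
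\[
\E\sup\big\{|G_P(f)-G_P(g)|:f,g\in\F,\ \|f-g\|_{P,2}\le\delta\big\}\le K\delta^a .
\]
With constants depending only on $K$ and $a$, we have $\mathcal W_n\lesssim n^{-a/(2-2a)}$ if $a<1/3$, and $\mathcal W_n\lesssim n^{-1/4}\sqrt{\log(en)}$ if $a>1/3$.
\end{proposition}

\section{Conclusion}

The mean and variance of the Gaussian supremum do not determine the accuracy of the Gaussian approximation. Under bracketing conditions with at most four moments, a chaining sum determines the worst case exactly. Three questions remain open.
\begin{itemize}
\item \emph{More than four moments.} Our upper bounds stop at $n^{-1/4}$. We do not know whether the lower bound in Theorem~\ref{thm:minimax} is attained for all profiles when $q>4$.
\item \emph{The logarithm for $q>3$.} We do not know whether the term $\|F\|_{P,q}\log(en)$ in Corollary~\ref{cor:Lq}(ii) and (iii) is needed.
\item \emph{The bootstrap.} We have not treated estimated covariances. The bootstrap results of \citet{G23a} rest on \eqref{eq:source} and need to be re-examined.
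\end{itemize}

\appendix

\section{Two examples}\label{app:ex}

Let $c_d=(2\log d)^{-1/2}$, and let $g_0,g_1,\dots$ be independent standard normal variables. Recall that $c_d\max_{1\le j\le d}g_j\to1$ in $L_2$ as $d\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $P$ be uniform on $\{-1,1\}^{d+1}$, and let $f_j(x)=\sqrt{1-c_d^2}\,x_0+c_dx_j$ for $1\le j\le d$. These functions are centered, have variance one, and are bounded by $\sqrt2$. Realize $G_P(f_j)$ as $\sqrt{1-c_d^2}\,g_0+c_dg_j$.

Fix $n$ and let $d\to\infty$. Then $\|G_P\|_\F\to|g_0|+1$ in $L_2$. The limit has mean less than $2$ and variance $1-2/\pi>1/3$. On the other hand, $\|\Gn\|_\F\le|n^{-1/2}\sum_i\xi_{i0}|+c_d\sqrt n$. Hence
\[
\liminf_{d\to\infty}\varrho_n(3/4)\ge\PP\Big\{\Big|n^{-1/2}\sum_i\xi_{i0}\Big|\le\tfrac12\Big\}.
\]
As $n\to\infty$, the right side tends to $\PP\{|g_0|\le1/2\}>1/3$.
\end{proof}

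For the claim in Remark~\ref{rem:strong}, take $Z=(g_0,c_dg_1,\dots,c_dg_d)$. Then $\|Z\|_\infty\to\max(|g_0|,1)$ in $L_2$. The limit has positive variance and an atom at $1$. So no bound of the form $\PP\{|\|Z\|_\infty-1|\le\lambda\}\le C\lambda/\sqrt{\Var\|Z\|_\infty}$ can hold.

\section{Auxiliary results}\label{app:aux}

\subsection{The smoothing function}

Fix $m\in\{3,4\}$ and drop it from the notation. We may assume that $\tau_*>0$. Choose an admissible sequence for which the supremum in \eqref{eq:Gamma} is at most $2\Gamma$. Take $L\ge1$ with $2^{2^L}\ge|T|$, replace $\A_L$ by the partition into singletons, and discard the later levels.

Give each node $A$ of level $l<L$ the positive label $\tau_A=\tau(A)+4^{-l}\tau_*$. When a leaf $t$ is understood, we write $\tau_l=\tau_{A_l(t)}$, and sums over levels run over $0\le l<L$. In particular, $\tau_0=2\tau_*$. On every branch,
\begin{equation}\label{eq:labels}
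\sum_i\E\,\chi\big(\Delta_{A_l(t)}(X_i)/\tau_l\big)\le2^l,\qquad
\tau_{l+1}\le2^{-1/4}\tau_l,\qquad
\sum_l2^l\tau_l\le4\Gamma .
\end{equation}
The middle inequality holds because $\Delta_A$ decreases along a branch and $\chi(2^{1/4}a)\le2\chi(a)$.

Define $\Phi_{\{t\}}(x)=x_t+b_t$ at level $L$ and, recursively,
\[
\Phi_A(x)=\tau_A\log\sum_{B\text{ child of }A}e^{\Phi_B(x)/\tau_A},\qquad
p_{B|A}=e^{(\Phi_B-\Phi_A)/\tau_A}.
\]
Let $\Phi$ be the function at the root. The gradient $\mu_A=\nabla\Phi_A=\sum_Bp_{B|A}\mu_B$ is a probability vector on $A$. It is the conditional law, given $A$, of $\mu=\nabla\Phi$. We write $\mu_A(y)$ for the corresponding average of a vector $y$. Induction over the levels gives
\begin{equation}\label{eq:Phi}
M\le\Phi\le M+8\Gamma,\qquad
D^2\Phi=\sum_{A}\frac{\mu(A)}{\tau_A}\sum_Bp_{B|A}(\mu_B-\mu_A)^{\otimes2},
\end{equation}
where the outer sum runs over the nodes of level less than $L$.

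Fix $u\ge1$ and put $\lambda=\Gamma+u\tau_*$, so that $\lambda\ge\tau_0$. Let $\Lambda(z)=(1+e^{-z})^{-1}$. Then $|\Lambda''|\le\Lambda'$ and $|\Lambda'''|+|\Lambda^{(4)}|\lesssim\Lambda'$. For $s\in\R$ set
\[
h(x)=\Lambda\Big(\frac{\Phi(x)-s}{\lambda}\Big),\qquad
w(x)=\frac1\lambda\Lambda'\Big(\frac{\Phi(x)-s}{\lambda}\Big),\qquad
w_t=\frac{\partial h}{\partial x_t}=w\,\mu(\{t\}).
\]
Thus $\sum_tw_t=w=-\partial h/\partial s$, and
\begin{equation}\label{eq:D2h}
D^2h=w\Big(D^2\Phi+\frac{\Lambda''}{\lambda\Lambda'}\,\mu^{\otimes2}\Big).
\end{equation}

For $y\in\R^T$ and a leaf $t$, put
\[
a_l=a_l(t,y)=\Delta_{A_l(t)}(y)/\tau_l,\qquad R_t(y)=\sum_l\tau_l\chi(a_l).
\]
By \eqref{eq:labels},
\begin{equation}\label{eq:R}
\sum_i\E R_t(X_i)\le4\Gamma\qquad\text{for every }t.
\end{equation}
Call $y$ \emph{tame} if $\sum_la_l(t,y)\le2$ for all $t$. The tame vectors form a symmetric convex set, and each satisfies $\|y\|_\infty\le\tau_0$.

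\begin{lemma}[Derivatives]\label{lem:der}
Let $x,y,z\in\R^T$.
\begin{itemize}
\item[(i)] If $y$ is tame, then $w_t(x+y)\le e^4w_t(x)$ and $|D^2h(x)[y,z]|\le4\sum_tw_t(x)|z_t|$.
\item[(ii)] For $j\in\{3,4\}$ and arbitrary $y$, $\ |D^jh(x)[y,\dots,y]|\lesssim\sum_tw_t(x)\sum_l\tau_la_l(t,y)^j$.
\end{itemize}
\end{lemma}

\subsection{Truncation}

Given $y$, call the node $A_l(t)$ \emph{stopped} if $a_0+\dots+a_l>2$. This depends only on the node, and descendants of a stopped node are stopped. The root is stopped exactly when $\|y\|_\infty>\tau_0$, and in that case we set $y^+=y^-=0$. Otherwise, on each maximal stopped node $A$ we let $y^+$ be constant equal to $\max_Ay$, and $y^-$ constant equal to $\min_Ay$. At the remaining leaves, $y^\pm=y$. Then, coordinatewise,
\begin{equation}\label{eq:sandwich}
y^--v(y)\le y\le y^++v(y),\qquad v(y)=\|y\|_\infty\one\{\|y\|_\infty>\tau_0\}.
\end{equation}

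\begin{lemma}[Truncation]\label{lem:trunc}
The vectors $y^\pm$ are tame, and $a_l(t,y^\pm)^j\le4\chi(a_l(t,y))$ for $j\in\{m,4\}$. Moreover, for all $x$ and $t$,
\[
|y^\pm_t-y_t|\lesssim R_t(y),\qquad
\big|D^2h(x)[y,y]-D^2h(x)[y^\pm,y^\pm]\big|\lesssim\sum_tw_t(x)R_t(y).
\]
\end{lemma}

\subsection{The sample covariance}

Fix one of the two signs. Put $Y_i=X_i^\pm$ and $\mathcal E=\sum_i(Y_i^{\otimes2}-\E Y_i^{\otimes2})$.

\begin{lemma}[Chaining for the covariance]\label{lem:cov}
There is a random variable $\Xi\ge0$ with $\E\,\Xi\le e^{-u}$ such that, simultaneously for all $x$ and $s$,
\[
|\langle D^2h(x),\mathcal E\rangle|\lesssim(1+\Xi)\,\lambda\,w(x).
\]
\end{lemma}

\section{Proof of Proposition~\ref{prop:main}}

\textbf{Step 1: Interpolation.}
Take $Z$ and independent copies $X_i'$ of the $X_i$, all independent of the original vectors and of each other. Let $Y_i'=(X_i')^\pm$, $\delta_i=Y_i-Y_i'$ and $r_{it}=\E R_t(X_i)$. Since $X_i$ is centered, Lemma~\ref{lem:trunc} gives $|\E Y_{it}|\lesssim r_{it}$. For $\theta\in[0,1]$ define
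\[
W=\theta\sum_iY_i+\sqrt{1-\theta^2}\,Z,\qquad
\Psi(\theta,s)=\E h(W),\qquad
\rho_i=\sum_tr_{it}\,\E w_t(W).
\]
By \eqref{eq:R}, $\sum_i\rho_i\le4\Gamma\,\E w(W)$. All derivatives of $h$ are bounded, so Gaussian integration by parts gives, for $\theta<1$,
\begin{equation}\label{eq:interp}
\partial_\theta\Psi=\sum_i\E\,Dh(W)[Y_i]-\theta\sum_i\E\,D^2h(W)[X_i',X_i'].
\end{equation}

Because $Y_i'$ is independent of $W$, we have $\E\,Dh(W)[Y_i]=\E\,Dh(W)[\delta_i]+O(\rho_i)$. Exchanging $X_i$ and $X_i'$ exchanges $W$ and $W-\theta\delta_i$ and reverses the sign of $\delta_i$. Hence
\[
\E\,Dh(W)[\delta_i]=\frac\theta2\,\E\int_0^1g_i(r)\,dr,\qquad
g_i(r)=D^2h(W-r\theta\delta_i)[\delta_i,\delta_i],
\]
and $\E g_i(0)=\E g_i(1)$. By the trapezoidal rule, we may replace the integral by $g_i(0)$ at a cost of at most $\E\sup_r|g_i''(r)|$.

The point $W^{(i)}=W-\theta Y_i$ is independent of $(X_i,X_i')$. It differs by a tame vector from each point $W-r\theta\delta_i$, $0\le r\le1$. Lemmas~\ref{lem:der} and~\ref{lem:trunc} therefore give
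\begin{equation}\label{eq:rem}
\E\sup_r|g_i''(r)|\lesssim\E\sum_tw_t(W^{(i)})\big(R_t(X_i)+R_t(X_i')\big)
=2\sum_tr_{it}\,\E w_t(W^{(i)})\lesssim\rho_i .
\end{equation}
Next,
\[
\E g_i(0)=\E\,D^2h(W)[Y_i,Y_i]+\E\,D^2h(W)[Y_i',Y_i']-2\,\E\,D^2h(W)[Y_i,\E Y_i],
\]
and the last term is $O(\rho_i)$ by Lemma~\ref{lem:der}(i). Finally, by Lemma~\ref{lem:trunc}, replacing $X_i'$ by $Y_i'$ in \eqref{eq:interp} costs $O(\rho_i)$. Altogether,
\begin{equation}\label{eq:key}
\partial_\theta\Psi=\frac\theta2\,\E\langle D^2h(W),\mathcal E\rangle+O\big(\Gamma\,\E w(W)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: A transport inequality.}
Lemma~\ref{lem:cov} and \eqref{eq:key} yield
\begin{equation}\label{eq:transport}
|\partial_\theta\Psi|\lesssim\lambda\,\E[(1+\Xi)w(W)].
\end{equation}
If $m=3$, this holds with $\Xi$ replaced by $0$. Indeed, by exchangeability,
\[
\E\langle D^2h(W),\mathcal E\rangle=\sum_i\E\big(D^2h(W)-D^2h(W-\theta\delta_i)\big)[Y_i,Y_i].
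\]
The $i$th term is bounded in absolute value by $\E\sup_r|D^3h(W-r\theta\delta_i)[\delta_i,Y_i,Y_i]|$. By polarization, Lemma~\ref{lem:der}(ii) with $j=3$, and the argument for \eqref{eq:rem}, this is $O(\rho_i)$.

Put $\varepsilon=e^{-u}$ if $m=4$. If $m=3$, take $u=1$ and put $\varepsilon=0$. Since $\E w(W)=-\partial_s\Psi$ and $\lambda w\le1$, inequality \eqref{eq:transport} gives $|\partial_\theta\Psi|\le-C\lambda\,\partial_s\Psi+C\varepsilon$. Integrating along lines of slope $\pm C\lambda$ in the $(\theta,s)$-plane, we obtain
\[
\Psi(0,s+C\lambda)-C\varepsilon\le\Psi(1,s)\le\Psi(0,s-C\lambda)+C\varepsilon .
\]
Let $\zeta$ be an independent standard logistic variable, so that $\Psi(\theta,s)=\PP\{\Phi(W)+\lambda\zeta>s\}$. Write $M^\pm=M(\sum_iX_i^\pm)$ and $M_Z=M(Z)$. By \eqref{eq:Phi}, after increasing $C$, we have for all $s$
\begin{equation}\label{eq:shift}
\PP\{M_Z+\lambda\zeta>s+C\lambda\}-C\varepsilon\le\PP\{M^\pm+\lambda\zeta>s\}\le\PP\{M_Z+\lambda\zeta>s-C\lambda\}+C\varepsilon .
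\end{equation}

\medskip\noindent\textbf{Step 3: The Wasserstein bound.}
Let $I=\{i:\|X_i\|_\infty>\tau_0\}$ and $V=\sum_iv(X_i)$. For $i\in I$ we have $a_0>2$, so $\chi(a_0)=a_0^2$. Hence \eqref{eq:labels} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:big}
\E|I|\le\tfrac14,\qquad \E V\le\tfrac14\tau_0,\qquad M^--V\le M(S)\le M^++V .
\end{equation}
Take $m=4$ and $u=1$, so that $\lambda\le2\Gamma$. Since $\int w\,ds=1$, inequality \eqref{eq:transport} implies $\int|\Psi(1,s)-\Psi(0,s)|\,ds\lesssim\Gamma$. Removing $\lambda\zeta$, replacing $\Phi$ by $M$, and adding $\pm V$ each change the Wasserstein distance by $O(\Gamma)$. So both $M^++V$ and $M^--V$ are within Wasserstein distance $C\Gamma$ of $M_Z$. The distribution function of $M(S)$ lies between theirs. This proves the first claim.

\medskip\noindent\textbf{Step 4: The pointwise bounds.}
Return to the choices of $m$, $u$ and $\varepsilon$ in Step~2. Fix $s$ and put $\nu=Q_s(\lambda)+\varepsilon$. For $r\ge1$, two applications of \eqref{eq:shift} give
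\begin{equation}\label{eq:anti}
\PP\{|M^\pm-s|\le r\lambda\}\,\PP\{|\zeta|<1\}
\le\PP\{|M_Z-s|\le(r+1+C+|\zeta|)\lambda\}+2C\varepsilon\lesssim r\nu .
\end{equation}
Condition on $\zeta$ and use \eqref{eq:anti} for $M^\pm$ and the definition of $Q_s$ for $M_Z$. This shows that removing $\lambda\zeta$ and $\pm C\lambda$ from \eqref{eq:shift} changes each probability by $O(\nu)$. Thus
\[
|\PP\{M^\pm>s\}-\PP\{M_Z>s\}|\lesssim\nu .
\]
By \eqref{eq:big}, it remains to show that $\PP\{|M^\pm-s|\le V\}\lesssim\nu$.

Let $\widetilde X_i=X_i$ for $i\notin I$. For $i\in I$, let $\widetilde X_i$ be an independent draw from the law of $X_i$ given $\|X_i\|_\infty\le\tau_0$. Then $(\widetilde X_i)_i$ is independent of $(I,V)$. Its law is that of $(X_i)_i$ given $I=\emptyset$, an event of probability at least $3/4$. Hence $\widetilde M=M(\sum_i\widetilde X_i^\pm)$ also satisfies $\PP\{|\widetilde M-s|\le r\lambda\}\lesssim r\nu$ for $r\ge1$. Moreover, $|\widetilde M-M^\pm|\le|I|\tau_0\le V$. Conditioning on $V$, we conclude that
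\[
\PP\{|M^\pm-s|\le V\}\le\PP\{|\widetilde M-s|\le2V\}\lesssim\nu\,\E(1+2V/\lambda)\lesssim\nu .
\]
The case $m=4$ is the second claim. The case $m=3$, where $\lambda\le2\Gamma_3$ and $\varepsilon=0$, is the third.\qed

\section{Proofs of the results in Section~\ref{sec:ep}}\label{app:ep}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_N\uparrow\F$ be finite subclasses. Restricting the partitions to $\F_N$ does not increase $\Gamma_m$ or $\tau_*^{(m)}$. Apply Proposition~\ref{prop:main} with $b=0$ to the coordinates $\pm X_i(f)$, indexed by $\F_N\times\{-1,1\}$. At level $l+1$ use the cells $A\times\{1\}$ and $A\times\{-1\}$ with $A\in\A_l$. This sequence is admissible, it leaves the root value unchanged, and it increases the sum in \eqref{eq:Gamma} by a factor of at most $3$.

The first bound gives $\E\|G_P\|_{\F_N}\le2\sqrt n\,PF+C\Gamma_4$. Hence both suprema converge monotonically and in $L_1$ as $N\to\infty$, which proves the bound on $\mathcal W_n$. By monotonicity, both distribution functions converge at every $s$. Finally, the quantity $Q_s(\lambda)$ for $\F_N$ is at most $2Q_s(\lambda)+\PP\{\|G_P\|_\F-\|G_P\|_{\F_N}>\lambda\}$, and the last term tends to zero.
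\end{proof}

For $2\le q\le m$ we have $\chi_m(a)\le a^q$. Centering at most doubles the $L_q$-norm of a local envelope. Therefore
\begin{equation}\label{eq:tauq}
2^l\tau^{(m)}(A)\le2\cdot2^{l(1-1/q)}n^{1/q-1/2}\|F_A\|_{P,q},\qquad A\in\A_l,\quad2\le q\le m .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:Lq}]
By \eqref{eq:tauq}, $\Gamma_m\le2\kappa$ and $\tau_*^{(m)}\le4n^{1/q-1/2}\|F\|_{P,q}$ for $m\ge q$. This gives (i). For the other parts, use $m=3$ if $q\le3$, and use $m=4$ and $u=\log(en)$ otherwise. It remains to bound $Q_s$.

Gaussian measures are log-concave \citep{P73}, so the distribution function $H$ of $\|G_P\|_\F$ is log-concave. In particular it is continuous on $(\med,\infty)$. For $0<r\le(s-\med)/2$,
\[
H(s+r)-H(s-r)\le\log\frac{H(s+r)}{H(s-r)}\le\frac{2r}{s-r-\med}\log\frac{H(s-r)}{H(\med)}\le\frac{3r}{s-\med}.
\]
For larger $r$ the last expression exceeds one. Thus $Q_s(\lambda)\le3\lambda/(s-\med)$, which gives (ii).

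For unit variances, \citet[Corollary~2.1]{CCK14b} show that $\PP\{|\|G_P\|_\F-s|\le r\}\le4r(\E\|G_P\|_\F+1)$ for all $s$ and $r>0$. Since $\E\|G_P\|_\F\ge\sqrt{2/\pi}$, this gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax} and of \eqref{eq:headline}]
\emph{Upper bound.} The brackets of size $\varepsilon_j$ induce a partition $\mathcal B_j$ of $\F$ with at most $2^{2^j}$ cells. Let $\A_0=\A_1=\{\F\}$, and for $l\ge2$ let $\A_l$ be the common refinement of $\mathcal B_1,\dots,\mathcal B_{l-1}$. This sequence is admissible. We have $\|F_A\|_{P,q}\le2\varepsilon_{l-1}$ for $A\in\A_l$ and $l\ge1$, and $\|F_A\|_{P,q}\le2\varepsilon_0$ at the root. Using \eqref{eq:tauq} with both exponents $q$ and $2$ gives $2^l\tau^{(m)}(A)\le2c_l\|F_A\|_{P,q}$. Since $\sqrt2\le c_{l+1}/c_l\le2$, we obtain $\Gamma_m\lesssim\Sigma_{n,q}(\boldsymbol\varepsilon)$, and Theorem~\ref{thm:main} applies.

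The same partitions give $\gamma_q^{[\,]}(\F)\lesssim\sum_l2^{l(1-1/q)}\varepsilon_l$. Let each $\varepsilon_l$, $l\ge1$, decrease to the infimum of the bracket sizes that can be achieved with $2^{2^l}$ brackets. Below this infimum, $\log N_{[\,]}\ge2^l\log2$. Summation by parts then bounds the sum by the expression in parentheses in \eqref{eq:headline}, up to a constant.

\emph{Lower bound.} Fix $L$. Put $d_l=(\varepsilon_l-\varepsilon_{l+1})/2$ for $l<L$, and $d_L=\varepsilon_L/2$. An observation consists of independent blocks $x^{(0)},\dots,x^{(L)}$ with $x^{(l)}\in\R^{2^l}$. Let $p_l=1/(4\max\{n,2^l\})$. The block $x^{(l)}$ equals each signed coordinate vector with probability $p_l/2$, and is zero otherwise. Put $b_l=d_l(2^lp_l)^{-1/q}$, and let $\F$ consist of the functions
\[
f_\sigma(x)=\sum_{l=0}^Lb_l\langle\sigma^{(l)},x^{(l)}\rangle,\qquad\sigma^{(l)}\in\{-1,1\}^{2^l}.
\]
The envelope of the $l$th summand has $L_q$-norm $d_l$. Fixing the signs in the blocks before $l$ therefore gives $2^{2^l-1}$ brackets of size at most $2\sum_{j\ge l}d_j=\varepsilon_l$. For $l>L$ singletons suffice. Hence $(\F,P)\in\mathcal C_q(\boldsymbol\varepsilon)$.

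Let $N_{lj}$ be the sum over the sample of the $j$th coordinate of block $l$. These variables are centered and uncorrelated, with $\E N_{lj}^2=np_l\le1/4$ and $\E|N_{lj}|\le np_l$. With independent standard normal variables $g_{lj}$,
\[
\|\Gn\|_\F=\sum_l\frac{b_l}{\sqrt n}\sum_j|N_{lj}|,\qquad
\|G_P\|_\F=\sum_lb_l\sqrt{p_l}\sum_j|g_{lj}|.
\]
Put $\delta=\sum_l2^lb_l\sqrt{p_l}$. Then
\[
\mathcal W_n\ge\E\|G_P\|_\F-\E\|\Gn\|_\F\ge(\sqrt{2/\pi}-1/2)\,\delta\ge\delta/4.
\]
Also $2^lb_l\sqrt{p_l}=d_l2^{l/2}(2^lp_l)^{1/2-1/q}$ lies between $c_ld_l/2$ and $c_ld_l$. Summation by parts and $c_{l+1}\ge\sqrt2\,c_l$ give $\delta\asymp\sum_{l\le L}c_l\varepsilon_l$. Now take $L$ large.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:kol}]
In the last construction, append an independent standard normal coordinate to each observation and add it to every $f_\sigma$. The two suprema become $|g|+U$ and $|g|+U'$, where $U$ and $U'$ are the previous suprema and $g$ is an independent standard normal variable. The second has a density bounded by one, so Theorems~\ref{thm:main} and~\ref{thm:minimax} give the upper bound.

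Let $H$ be the distribution function of $|g|$. For all $v\ge0$ we have $|H(2-v)-H(2)+vH'(2)|\lesssim v^2$. By Minkowski's inequality, $\E U^2$ and $\E U'^2$ are at most $\delta^2$. Hence $\varrho_n(2)\ge H'(2)\delta/4-C\delta^2$, which is of order $\delta$ when $\delta$ is small.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Let $x_{[i]}$ be the projection of $x$ on the coordinates $2^i\le j<2^{i+1}$. By Minkowski's inequality, $(\E|\xi_{[i]}|^8)^{1/8}\lesssim2^{-i(\beta-1/2)}$ and $\E|\xi|^8\lesssim1$. In particular, the envelope $|x|^2$ is bounded in $L_4(P)$.

Fix $l$. For each $i<l$, cover the unit ball of the $i$th block by at most $(3\cdot2^{\beta(l-i)})^{2^i}$ balls of radius $2^{-\beta(l-i)}$. This splits the unit ball of the Hilbert space into at most $\exp(C2^l)$ cells. For $v,v'$ in the same cell,
\[
|\langle v,x\rangle^2-\langle v',x\rangle^2|\le4|x|\Big(\sum_{i<l}2^{-\beta(l-i)}|x_{[i]}|+\sum_{i\ge l}|x_{[i]}|\Big).
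\]
By the Cauchy--Schwarz inequality, the right side has $L_4(P)$-norm at most $C2^{-l(\beta-1/2)}$. After a bounded shift of $l$, we find $(\F,P)\in\mathcal C_4(\boldsymbol\varepsilon)$ with $\varepsilon_l=C2^{-l(\beta-1/2)}$. Thus $\tau_*^{(4)}\le\Gamma_4\lesssim r_n$ by Theorem~\ref{thm:minimax}. Apply Theorem~\ref{thm:main} with $u=\log(en)$ and the bound $Q_s(\lambda)\le3\lambda/(s-\med)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subg}]
Put $\alpha=2-2a$. By Sudakov's minoration, each $L_2(P)$-ball of radius $2\varepsilon$ in $\F$ is covered by $\exp(C\varepsilon^{-\alpha})$ balls of radius $\varepsilon$. Iterating, we obtain admissible partitions whose cells have diameter at most $\varepsilon_l=C2^{-l/\alpha}$. Choose $f_A\in A$, with $f_A=0$ at the root. Then $f=\sum_lg_l(f)$, where $g_l(f)=f_{A_{l+1}(f)}-f_{A_l(f)}$ takes at most $2^{2^{l+1}}$ values as $f$ varies.

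For $2^l\le n$ let $M_l=C\varepsilon_l\sqrt{\log(en/2^l)}$, with $C$ so large that $P\{|g_l(f)|>M_l\}\le(2^l/n)^2$. Define
\[
\widetilde f=\sum_{2^l\le n}g_l(f)\one\{|g_l(f)|\le M_l\}.
\]
By the Cauchy--Schwarz inequality, the part removed from such a link has $p$th absolute moment at most $(2^l/n)\,p!\,(C\varepsilon_l)^p$ for every integer $p\ge2$. Bernstein's inequality and a union bound show that the removed parts at level $l$ contribute at most $C\varepsilon_l2^l/\sqrt n$ to $\E\sup_f|\Gn(f-\widetilde f)|$. A level with $2^l>n$ contributes at most $C\varepsilon_l2^{l/2}$, by the sub-Gaussian maximal inequality. The same bounds hold for $G_P$.

The class $\{\widetilde f\}$ is bounded by $CM_0$. It is covered by $2^{2^l}$ brackets of uniform size at most $CM_l$ if $2^l\le n$, and of size zero otherwise. Theorem~\ref{thm:minimax} with $q=4$ and the triangle inequality give
\[
\mathcal W_n\lesssim\sum_{2^l\le n}2^{l/2}\varepsilon_l(2^l/n)^{1/4}\sqrt{\log(en/2^l)}+\sum_{2^l>n}2^{l/2}\varepsilon_l .
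\]
Since $2^{l/2}\varepsilon_l=C2^{-la/(2-2a)}$, both claims follow.
\end{proof}

\section{Proofs of the results in Appendix~\ref{app:aux}}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Let $f_A(r)=\Phi_A(x+ry)$, and write $f$ for the function at the root. Since $f_A'=\mu_A(y)$, each child $B$ of a node $A$ of level $l$ satisfies $|f_B'-f_A'|\le\tau_la_l$. Also $|f'|\le\tau_0a_0\le\lambda a_0$.

(i) We have
\[
\frac{d}{dr}\log w_t(x+ry)=\frac{\Lambda''}{\lambda\Lambda'}f'+\sum_l\frac{f'_{A_{l+1}(t)}-f'_{A_l(t)}}{\tau_l}.
\]
For tame $y$ this is at most $4$ in absolute value. Integration gives the first claim. The second follows from $D^2h[y,z]=\sum_tz_t\,Dw_t[y]$.

(ii) Let $\E_B$ and $\mathrm{cum}$ denote the mean and the joint cumulants when the child $B$ is drawn from $p_{\cdot|A}$. With $\tau=\tau_A$, differentiation gives
\begin{align*}
f_A''&=\E_Bf_B''+\tau^{-1}\mathrm{cum}(f_B',f_B'),\\
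f_A'''&=\E_Bf_B'''+3\tau^{-1}\mathrm{cum}(f_B',f_B'')+\tau^{-2}\mathrm{cum}(f_B',f_B',f_B'),\\
f_A^{(4)}&=\E_Bf_B^{(4)}+4\tau^{-1}\mathrm{cum}(f_B',f_B''')+3\tau^{-1}\mathrm{cum}(f_B'',f_B'')\\
&\qquad+6\tau^{-2}\mathrm{cum}(f_B',f_B',f_B'')+\tau^{-3}\mathrm{cum}(f_B',f_B',f_B',f_B').
\end{align*}
Define the following functions of the leaf:
\[
H_l=\sum_{j\ge l}\tau_ja_j^2,\qquad
K_l=\sum_{j\ge l}a_jH_j,\qquad
J_l=\sum_{j\ge l}\big(a_jK_j+H_j^2/\tau_j\big).
\]
Induction from the leaves to the root shows that, for $A$ of level $l$,
\[
0\le f_A''\le\mu_A(H_l),\qquad|f_A'''|\le3\mu_A(K_l),\qquad|f_A^{(4)}|\le12\mu_A(J_l).
\]
Indeed, the cumulant terms in the three identities are bounded, respectively, by the $\mu_A$-averages of
\[
\tau_la_l^2,\qquad
3a_lH_{l+1}+\tau_la_l^3,\qquad
12a_lK_{l+1}+3H_{l+1}^2/\tau_l+6a_l^2H_{l+1}+3\tau_la_l^4 .
\]
The chain rule, together with $|f'|\le\tau_0a_0$ and $\lambda\ge\tau_0$, now gives
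\[
|D^3h[y,y,y]|\lesssim w\,\mu(K_0),\qquad|D^4h[y,y,y,y]|\lesssim w\,\mu(J_0).
\]
With $z_l=\tau_l^{1/3}a_l$ we have $K_0=\sum_{l\le j}(\tau_j/\tau_l)^{1/3}z_lz_j^2$. With $z_l=\tau_l^{1/4}a_l$ we have
\[
J_0=\sum_{l\le i\le j}\Big(\frac{\tau_j^2}{\tau_l\tau_i}\Big)^{1/4}z_lz_iz_j^2
+\sum_l\sum_{i,j\ge l}\Big(\frac{\tau_i\tau_j}{\tau_l^2}\Big)^{1/2}z_i^2z_j^2 .
\]
By \eqref{eq:labels}, each coefficient decays geometrically in the largest difference between its indices. The inequality of arithmetic and geometric means therefore gives $K_0\lesssim\sum_l\tau_la_l^3$ and $J_0\lesssim\sum_l\tau_la_l^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
At a stopped node, $\Delta_A(y^\pm)=0$. At any other node, the values of $y^\pm$ on $A$ are among those of $y$ on $A$, so $\Delta_A(y^\pm)\le\Delta_A(y)$. Hence $y^\pm$ is tame and $a_l(t,y^\pm)\le\min(a_l,2)$, where $a_l=a_l(t,y)$. For $j\in\{m,4\}$ we have $\min(a,2)^j\le4\chi(a)$.

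Put $z=y^\pm-y$. If the branch of $t$ has no stopped node, then $z_t=0$. Otherwise, let $\sigma$ be its first stopped level. By H\"older's inequality,
\[
1\le\sum_{l\le\sigma}\min(a_l,1)
\le\Big(\sum_{l\le\sigma}\frac{\tau_l}{\tau_\sigma}\chi(a_l)\Big)^{1/4}
\Big(\sum_{l\le\sigma}\Big(\frac{\tau_\sigma}{\tau_l}\Big)^{1/3}\Big)^{3/4}.
\]
By \eqref{eq:labels}, the last factor is bounded and $\sum_{l\ge\sigma}\tau_l\lesssim\tau_\sigma\lesssim R_t(y)$. Since $|z_t|\le\tau_\sigma a_\sigma$ and $\max(a,a^2)\le1+\chi(a)$, it follows that
\begin{equation}\label{eq:stopped}
|z_t|+\sum_{l\ge\sigma}\tau_la_l^2\lesssim R_t(y).
\end{equation}

Now compare the terms of \eqref{eq:Phi} for $y$ and for $y^\pm$. At a node $A$ of level $l$ that is not stopped,
\[
\tau_A^{-1}\big|\Var_B\,\mu_B(y^\pm)-\Var_B\,\mu_B(y)\big|
=\tau_A^{-1}\big|\mathrm{Cov}_B\big(\mu_B(z),\mu_B(y^\pm+y)\big)\big|\le2a_l\,\mu_A(|z|).
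\]
The numbers $a_l$ at these nodes sum to at most $2$ on each branch, so their total contribution is at most $4\mu(|z|)$. At a stopped node, the term for $y^\pm$ vanishes and the term for $y$ is at most $\mu(A)\tau_la_l^2$. Finally, $\lambda^{-1}|\mu(y)^2-\mu(y^\pm)^2|$ is at most $\tau_0a_0^2$ if the root is stopped, and at most $2\mu(|z|)$ otherwise. The claim follows from \eqref{eq:D2h} and \eqref{eq:stopped}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
For each node $A$ other than the root, let $e_A$ be the coordinate vector of some point of $A$. At the root put $e_A=0$. A \emph{link of level $l$} is a vector $\ell=(e_B-e_A)/\tau_A$, where $B$ is a child of $A\in\A_l$. There are at most $2^{2^{l+1}}$ of them. By Lemma~\ref{lem:trunc} and \eqref{eq:labels}, the variables $z_{\ell i}=\langle\ell,Y_i\rangle$ satisfy $|z_{\ell i}|\le2$ and $\sum_i\E z_{\ell i}^4\le4\cdot2^l$. Put $k_l=2^l+u$.

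\emph{Deviations of pairs of links.} Since $e^x\le1+2x$ on $[0,1]$, the variable
\[
U_\ell=\tfrac1{16}\sum_iz_{\ell i}^4-2^l
\]
satisfies $\E e^{U_\ell}\le1$. For links $\ell,\ell'$ of levels $j\le j'$, put $\eta_i=(k_{j'}/k_j)^{1/4}z_{\ell i}z_{\ell'i}$ and
\[
U^\pm_{\ell\ell'}=\pm\sum_i(\eta_i-\E\eta_i)-\sum_i(\eta_i^2+\E\eta_i^2).
\]
Then $\E\exp(U^\pm_{\ell\ell'})\le1$ by a standard self-normalization argument \citep[cf.][]{dlP99}. Indeed, if $\eta'$ is an independent copy of $\eta$, symmetry and $\cosh x\le e^{x^2/2}$ give $\E\exp(\eta-\eta'-\eta^2-\eta'^2)\le1$. It remains to apply Jensen's inequality in $\eta'$.

Assign the level $l$ to $U_\ell$ and the level $j'$ to $U^\pm_{\ell\ell'}$. At most $5\cdot16^{2^l}\le\exp(5\cdot2^l)$ of these variables have level $l$. Let $\Xi$ be the maximum over all of them of $(U-6\cdot2^{\mathrm{level}(U)}-u)_+$. Then
\[
\E\,\Xi\le e^{-u}\sum_le^{-2^l}\le e^{-u}.
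\]
By construction, $\sum_iz_{\ell i}^4\lesssim(1+\Xi)k_l$ for every link of level $l$. The Cauchy--Schwarz inequality gives $\sum_i(\eta_i^2+\E\eta_i^2)\lesssim(1+\Xi)k_{j'}$. Viewing $\mathcal E$ as a bilinear form, we conclude that
\begin{equation}\label{eq:links}
|\mathcal E(\ell,\ell')|\lesssim(1+\Xi)\,k_j^{1/4}k_{j'}^{3/4}\qquad\text{for all links of levels }j\le j'.
\end{equation}

\emph{Chaining.} Let $t,t'\in A\in\A_l$. The vector $e_{\{t\}}-e_A$ is the sum over $j\ge l$ of $\tau_{A_j(t)}$ times a link of level $j$. Expand both arguments of $\mathcal E$ in this way and apply \eqref{eq:links}. In each term, bound the label at the smaller level $j$ by $2^{-(j-l)/4}\tau_A$. This gives
\begin{equation}\label{eq:pair}
|\mathcal E(e_{\{t\}}-e_A,\,e_{\{t'\}}-e_A)|\lesssim(1+\Xi)\,\tau_A\big(\Theta_l(t)+\Theta_l(t')\big),
\end{equation}
where
\[
\Theta_l(t)=\sum_{j'\ge j\ge l}2^{-(j-l)/4}k_j^{1/4}k_{j'}^{3/4}\tau_{A_{j'}(t)}.
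\]
Since $\sum_{j\le j'}k_j^{1/4}\lesssim2^{j'/4}+(j'+1)u^{1/4}$, Young's inequality and \eqref{eq:labels} yield, on every branch,
\begin{equation}\label{eq:Theta}
\sum_l\Theta_l(t)\lesssim\sum_{j}\tau_j\big(2^j+(j+1)^4u\big)\lesssim\Gamma+u\tau_0\lesssim\lambda .
\end{equation}

\emph{Averaging.} We have
\[
\sum_Bp_{B|A}(\mu_B-\mu_A)^{\otimes2}=\sum_Bp_{B|A}(\mu_B-e_A)^{\otimes2}-(\mu_A-e_A)^{\otimes2}.
\]
Each of the two terms on the right is the mean of $(e_{\{t\}}-e_A)\otimes(e_{\{t'\}}-e_A)$ over a random pair $(t,t')$ whose marginals both equal $\mu_A$. By \eqref{eq:Phi}, \eqref{eq:pair} and \eqref{eq:Theta},
\[
|\langle D^2\Phi,\mathcal E\rangle|\lesssim(1+\Xi)\sum_l\sum_{A\in\A_l}\mu(A)\,\mu_A(\Theta_l)=(1+\Xi)\,\mu\Big(\sum_l\Theta_l\Big)\lesssim(1+\Xi)\lambda .
\]
At the root, \eqref{eq:pair} also gives $|\mathcal E(\mu,\mu)|\lesssim(1+\Xi)\tau_0\lambda\le(1+\Xi)\lambda^2$. The lemma now follows from \eqref{eq:D2h}.
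\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andersen et~al.(1988)]{AGOZ88}
Andersen, N.~T., Gin\'e, E., Ossiander, M. and Zinn, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. \emph{Probab. Theory Related Fields} 77, 271--305.

\bibitem[Bass(1985)]{B85}
Bass, R.~F. (1985). Law of the iterated logarithm for set-indexed partial sum processes with finite variance. \emph{Z. Wahrsch. Verw. Gebiete} 70, 591--608.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

\bibitem[Chernozhukov et~al.(2014a)]{CCK14a}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2014a). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

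\bibitem[Chernozhukov et~al.(2014b)]{CCK14b}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2014b). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.

\bibitem[Chernozhukov et~al.(2022)]{CCKK22}
Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[de~la Pe\~na(1999)]{dlP99}
de~la Pe\~na, V.~H. (1999). A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27, 537--564.

\bibitem[Fang and Koike(2021)]{FK21}
Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31, 1660--1686.

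\bibitem[Gaillard and Gerchinovitz(2015)]{GG15}
Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. In \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Gao and Zhang(2026)]{GZ26}
Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

\bibitem[Giessing(2023a)]{G23a}
Giessing, A. (2023a). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

\bibitem[Giessing(2023b)]{G23b}
Giessing, A. (2023b). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

\bibitem[He and Cheng(2026)]{HC26}
He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

\bibitem[Lopes(2022)]{L22}
Lopes, M.~E. (2022). Improved rates of bootstrap approximation for the operator norm: a coordinate-free approach. arXiv preprint.

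\bibitem[Lopes and Masini(2026)]{LM26}
Lopes, M.~E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

\bibitem[McFadden(1978)]{M78}
McFadden, D. (1978). Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}, 75--96. North-Holland.

\bibitem[Norvai\v{s}a and Paulauskas(1991)]{NP91}
Norvai\v{s}a, R. and Paulauskas, V. (1991). Rate of convergence in the central limit theorem for empirical processes. \emph{J. Theoret. Probab.} 4, 511--534.

\bibitem[Ossiander(1987)]{O87}
Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 897--919.

\bibitem[Pr\'ekopa(1973)]{P73}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Talagrand(2021)]{T21}
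Talagrand, M. (2021). \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Vijaykumar(2026)]{V26}
Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

\end{thebibliography}
\end{document}
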